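# The log log law for the capacity of a sampled nonlinear optical fiber channel with dispersion in the intermediate power region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the nondispersive nonlinear fiber channel has been calculated to grow as $\log\log P$ at intermediate signal power $P$. We prove that this order of growth survives dispersion. Our channel is the time-sampled nonlinear Schrödinger equation with Kerr coefficient $\gamma$, length $L$, distributed Gaussian noise of power $QL$, and a Hermitian dispersion matrix of fixed range and strength. Neither the dispersion nor the nonlinear phase $\gamma LP$ has to be small. Put $C_*=\log[\log(1+\gamma LP)/(\gamma QL^2)]$. For $QL\le P\le(\gamma^2L^3Q)^{-1}$ the capacity per sample lies between $C_*-O(1)$ and $C_*+\log\log(e+\gamma LP)+O(1)$. If the noise is sufficiently weak at the given nonlinear phase, the capacity is $C_*+O(1)$. The constants depend on the range and strength of the dispersion, but not on the number of samples.

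## I. Introduction

A linear channel with Gaussian noise carries $\log(1+\mathrm{SNR})$ nats per sample, where SNR is the signal-to-noise ratio [1]. In an optical fiber the Kerr effect mixes signal and noise, and the rates of conventional schemes stop growing with power [2,3]. These rates are only lower bounds on the capacity. They leave open whether a better input and receiver could avoid the saturation [4].

The question is best understood at zero dispersion. There the rate $\frac12\log\mathrm{SNR}+O(1)$ is achievable at very large power [5,6]. Terekhov, Reznichenko, Kharkov and Turitsyn [7] studied the intermediate power region

$$QL\le P\le(\gamma^2L^3Q)^{-1}. \tag{1}$$

Well inside this region their path-integral calculation gives a capacity that grows only as $\log\log P$ once $\gamma LP\gg1$. Panarin, Reznichenko and Terekhov [8] calculated the next order in the noise power and found it to be small. For their fiber parameters the region (1) covers more than seven decades of power. Ref. [9] extends the calculation to a nondispersive model with time-dependent signals.

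The nondispersive channel was introduced as a step towards the dispersive one, so it is natural to ask whether the $\log\log$ law holds there too. Mutual information with dispersion has been expanded in the nonlinearity [10,11] and in the dispersion [12], and expressed at low noise through scattering data [13]. Split-step models have been analyzed as $P\to\infty$ or $\gamma\to\infty$ with a fixed number of samples [14,15], but these limits leave the region (1). Inside it, the only earlier upper bound with dispersion that we know is $\log(1+\mathrm{SNR})$ [16,17].

We consider $n$ time samples $\psi_j$, $j\in\mathbb Z/n\mathbb Z$, which propagate according to

$$d\psi_j=i(\hat D\psi)_j\,dz+i\gamma|\psi_j|^2\psi_j\,dz+\sqrt Q\,dW_j,\qquad 0\le z\le L. \tag{2}$$

Here $\gamma>0$, and the $W_j$ are independent complex Brownian motions with $\mathbb E|W_j(z)|^2=z$. The dispersion matrix $\hat D$ is Hermitian, with *range* $m\ge1$ and *strength* $\beta$:

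$$\hat D_{jk}=0\ \text{ if } |j-k|>m,\qquad L\sum_k|\hat D_{jk}|\le\beta, \tag{3}$$

where $|j-k|$ is the cyclic distance. This includes finite-difference dispersion of any order and either sign. The case $\hat D=0$ is the channel of Refs. [7,8].

With $X=\psi(0)$ and $Y=\psi(L)$, the capacity per sample is

$$C=\frac1n\sup\big\{I(X;Y):\ \mathbb E\|X\|^2\le nP\big\},\qquad I(X;Y)=H[Y]-H[Y|X],$$

where $H$ denotes differential entropy. Put

$$p=\gamma LP,\qquad \epsilon=\gamma QL^2,\qquad C_*=\log\frac{\log(1+p)}{\epsilon}.$$

Then $\mathrm{SNR}=p/\epsilon$, and (1) reads $\epsilon\le p\le1/\epsilon$. The nondispersive capacity calculated in Refs. [7,8] is $C_*+O(1)$.

**Theorem.** *There are an absolute constant $K$ and positive numbers $K_1(m,\beta)$ and $\epsilon_0(p,m,\beta)$ such that the following holds for every $n$, every Hermitian $\hat D$ satisfying (3), and $\epsilon\le p\le1/\epsilon$.*

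*(a) $C\ge C_*-K_1(m,\beta)$.*

*(b) $C\le C_*+\log\log(e+p)+K\log(2+m+\beta)$.*

*(c) If also $\epsilon\le\epsilon_0(p,m,\beta)$, then $C\le C_*+K\log(2+m+\beta)$.*

Thus, at fixed $m$ and $\beta$, raising $p$ from $1$ to $1/\epsilon$ gains only $\Theta(\log\log(1/\epsilon))$ nats as $\epsilon\to0$. Over the same range $\log(1+\mathrm{SNR})$ gains about $\log(1/\epsilon)$. A full matrix, such as the Fourier-defined dispersion of Refs. [15,16], is covered by taking $m=n$, but the constants then depend on $n$.

The loss comes from the conversion of amplitude noise into phase noise [18]. Dispersion weakens this conversion when neighboring samples have nearly equal amplitudes, because such samples are in resonance. We show that a transmitter which exploits resonances loses as much output entropy as it saves in conditional entropy. Both effects are measured by one minimum spanning tree on the amplitudes.

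Two ideas in the proof come from earlier work. The decoupling of fast oscillators outside resonant clusters is familiar from anharmonic chains [19,20]. Estimating derivatives of a density through the linearized dynamics goes back to Bismut's formula [21] and to hypocoercivity [22].

Section II bounds phase derivatives of the conditional probability density function (PDF). Section III turns these bounds into entropy estimates. In Sec. IV we construct an input distribution and prove part (a). Parts (b) and (c) are proved in Sec. V, and Sec. VI lists what remains open.

## II. The conditional PDF $P[Y|X]$

The rescaled signal $u(z)=\sqrt{\gamma L}\,\psi(Lz)$ obeys

$$du=b(u)\,dz+\sqrt\epsilon\,dW,\qquad b(u)_j=i(Du)_j+i|u_j|^2u_j,\qquad D=L\hat D.$$

From now on $X=u(0)$, $Y=u(1)$, $\mathbb E\|X\|^2\le np$ and $\epsilon\le1$. We continue the solution up to $z=2$.

The indices $j$ are called sites, and $j,k$ are *neighbors* if $0<|j-k|\le m$. We write $\langle x,y\rangle=\mathrm{Re}\sum_j\bar x_jy_j$, $e_j$ for the coordinate vectors, and $P_A$ for the projection on a set $A$ of sites.

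The letter $K$ denotes absolute constants, which may change from line to line. Fix an interval $[z_1,z_2]\subset[1/2,1]$ of length $\ell>0$, and put

$$B_0=2+m+\beta,\qquad B=B_0+1/\ell.$$

In Secs. II and III, both $x\lesssim y$ and $x=O(y)$ mean $|x|\le B^Ky$. In bounds on moments, $K$ may depend on the order of the moment.

### A. Method for estimating derivatives of the PDF

Let $f_z$ be the PDF of $u(z)$ given $X$. Since $\langle b(u),u\rangle=0$, the process $\|u\|$ has the law of $\|X+\sqrt\epsilon W\|$. Since $\operatorname{div}b=0$, the PDF is a smooth positive solution of

$$\mathcal Af=0,\qquad \mathcal A=-\partial_z-b\cdot\nabla+\tfrac\epsilon4\nabla\cdot\nabla .$$

Interior parabolic estimates, on cylinders of radius comparable to $(1+\|u\|)^{-3}$, bound each derivative of $f$ by a power of $1+\|u\|$ times the mass in the cylinder. That mass has Gaussian decay. Hence, for fixed $X$, the function $f_z$ is a Schwartz function, locally uniformly in $z>0$. Because $f\ge0$, the ratio $\|\nabla f\|^2/f$ is bounded by a constant times the $C^2$ norm of $f$ on the surrounding unit ball, so it decays rapidly too. These facts justify the integrations by parts below.

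Define

$$s(z)=\nabla\log f_z(u(z)),\qquad c_j=\langle s_j,iu_j\rangle,\qquad c_A=\sum_{j\in A}c_j,\qquad H(z)=H[u(z)|X].$$

Thus $c_A$ is the derivative of $\log f_z$ under a common phase rotation of the sites in $A$. The equation for $f$ gives de Bruijn's identity

$$H(z_2)-H(z_1)=\frac\epsilon4\int_{z_1}^{z_2}\mathbb E\|s\|^2dz. \tag{4}$$

The same identity holds on any interval of positive distances. Together with Stam's inequality $\mathbb E\|s\|^2\ge4\pi en\,e^{-H(z)/n}$ [23] and the Gaussian maximum-entropy bound, it yields

$$n\log(\pi e\epsilon z)\le H(z)\le H[u(z)]\le n\log\big(\pi e(p+\epsilon)\big),\qquad 0<z\le1. \tag{5}$$

This recovers the bound $C\le\log(1+\mathrm{SNR})$ of Refs. [16,17].

The linearized operator is $\mathcal Lh=\dot h-b'(u)h$, that is,

$$(\mathcal Lh)_j=\mathcal L_jh_j-i(Dh)_j,\qquad \mathcal L_jh=\dot h-i|u_j|^2h-2iu_j\mathrm{Re}(\bar u_jh).$$

For a real function $\theta$ we extend $\mathcal L$ by the definition

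$$\mathcal L(i\theta P_Au)=i\dot\theta P_Au+\theta[D,P_A]u. \tag{6}$$

At $\epsilon=0$ this is an identity. Let $\mathcal G_z$ be the $\sigma$-algebra generated by $X$ and $u(t)$, $z\le t\le2$.

**Lemma 1.** *Let $\tau<z$, the set $A$ and the smooth function $\theta$ be $\mathcal G_z$-measurable. Let $v(t)$ be $\mathcal G_t$-measurable and absolutely continuous on $[z-\tau,z]$. Suppose that $v$ and $\dot v$ are bounded by a polynomial in $\sup\|u\|$ with $\mathcal G_z$-measurable coefficients, and that $\theta$ and $v$ vanish at $z-\tau$. Then $h=i\theta P_Au+v$ satisfies*

$$\langle s(z),h(z)\rangle=\mathbb E\Big[\int_{z-\tau}^z\langle s,\mathcal Lh\rangle\,dt\ \Big|\ \mathcal G_z\Big].$$

*Proof.* As $\operatorname{div}b=0$, the transposed transition density of $u$ is that of the diffusion with drift $-b$. So, given $\mathcal G_z$, the path run backwards from $z$ to $t$ has density $f_t(u(t))/f_z(u(z))$ with respect to the law of that diffusion.

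Differentiating $\mathcal Af=0$, and using that rotations commute with the Laplacian, we get

$$\mathcal A\nabla f=b'^{\,T}\nabla f,\qquad \mathcal A\langle\nabla f,iP_Au\rangle=-\langle\nabla f,[D,P_A]u\rangle.$$

By Itô's formula, $\langle\nabla f,h\rangle$ has drift $-\langle\nabla f,\mathcal Lh\rangle$ along the diffusion with drift $-b$. Its local martingale part is a martingale by the polynomial bounds. Take expectations and divide by $f_z(u(z))$. ∎

### B. Smoothing of the signal

Write $du_j=i|u_j|^2u_j\,dz+dF_j$, where $F_j(z)=i\int_0^z(Du)_j\,dt+\sqrt\epsilon W_j(z)$. The increments of $F_j$ are determined by the path $u_j$. For a *scale* $\Lambda\in\{1,2,4,\dots\}$ and $t\in[0,1]$ put

$$w_j(t)=u_j(t)+\Lambda^2\int_t^{t+\Lambda^{-2}}\big(F_j(t')-F_j(t)\big)dt',\qquad \xi_j(t)=1+\Lambda\operatorname*{osc}_{[t,\,t+\Lambda^{-2}]}F_j.$$

The smoothed signal $w_j(t)$ is $\mathcal G_t$-measurable and continuously differentiable, and

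$$|w_j-u_j|\le\xi_j/\Lambda,\qquad \big|\dot w_j-i|u_j|^2u_j\big|\le\Lambda\xi_j. \tag{7}$$

In particular,

$$\dot w_j=i|w_j|^2w_j+O(\Lambda\xi_j)\qquad\text{if } |w_j|\lesssim\Lambda \text{ and } \xi_j\lesssim\Lambda. \tag{8}$$

The next lemma controls $\xi_j$ for every input, however large the neighboring amplitudes are.

**Lemma 2.** *There are a constant $1\le\kappa\lesssim1$ and random variables $Z_j\ge8\kappa$, with $\mathbb EZ_j^q\lesssim1$ for each $q<\infty$, such that $\operatorname{osc}_{[0,2]}F_j\le Z_j$ and the following holds at every scale $\Lambda\ge Z_j$.*

*(i) $\xi_j\lesssim\Lambda$, and $\int_J\xi_j^4\,dt\lesssim|J|+1/\Lambda$ for every interval $J\subset[0,1]$.*

*(ii) If $t,z\in[0,1]$, $|t-z|\le1/\kappa$ and $|u_j(z)|\le\Lambda$, then $|u_j(t)|$ and $|w_j(t)|$ differ from $|u_j(z)|$ by at most $\kappa(1+\Lambda|t-z|)$.*

*If $\epsilon=0$, then $\xi_j\lesssim1$ at every scale.*

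*Proof.* Let $J\subset[0,2]$ be an interval of length $\tau$ with left end $t_0$, and let $\phi_j=\operatorname{osc}_JF_j$. Put $\lambda=\tau^{-1/2}+\phi_j$ and $v=u_j-F_j+F_j(t_0)$. Then $|v-u_j|\le\lambda$ and $\dot v=i|u_j|^2u_j$ on $J$. Consequently $|\dot v-i|v|^2v|\le K\lambda(|v|^2+\lambda^2)$, and

$$\Big|\frac d{dt}\frac v{|v|^2+\lambda^2}-iu_j\Big|\le K\lambda.$$

The fraction has modulus at most $1/(2\lambda)$. So the integral of $u_j$ over any subinterval of $J$ is at most $K(\sqrt\tau+\tau\phi_j)$ in modulus. Inserting this in the definition of $F_j$ gives

$$\phi_j\le K\beta\sqrt\tau+K\tau\sum_k|D_{jk}|\phi_k+\sqrt\epsilon\operatorname{osc}_JW_j. \tag{9}$$

Take $L^q$ norms conditionally on $X$, which are finite, and maximize over $j$. If $K\beta\tau\le1/2$, the sum is absorbed in the left side. Adding the bounds for such intervals shows that $\Phi_j=\operatorname{osc}_{[0,2]}F_j$ has $\mathbb E\Phi_j^q\lesssim1$. Now (9) with $\tau=\Lambda^{-2}$ gives

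$$\xi_j(t)\lesssim1+\Lambda^{-1}\max_{|k-j|\le m}\Phi_k+\sqrt\epsilon\,\Lambda\operatorname*{osc}_{[t,\,t+\Lambda^{-2}]}W_j.$$

At $\epsilon=0$ the bound on $\Phi_k$ is deterministic, which proves the last assertion.

Divide $[0,2]$ into cells of length $\Lambda^{-2}$, and let $\zeta_l$ be $\Lambda$ times the oscillation of $W_j$ on cell $l$. These variables are independent, with a fixed law that has all moments. Group them in $2\Lambda$ blocks of $\Lambda$ consecutive cells. Call $\Lambda$ bad if the average of $\zeta_l^4$ over some block exceeds $1+\mathbb E\zeta_1^4$. Moment bounds for independent sums give $\mathbb P(\Lambda\text{ is bad})\le K_q\Lambda^{-q}$ for every $q$.

Let $Z_j$ be the maximum of $1$, of twice the largest bad scale, and of the $\Phi_k$ with $|k-j|\le m$. It has the stated moments. At scales $\Lambda\ge Z_j$ we have $\xi_j\lesssim1+\zeta_l+\zeta_{l+1}$ on cell $l$, and (i) follows.

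As long as $|w_j|\le4\Lambda$, Eq. (8) bounds the derivative of $|w_j|$ by $O(\Lambda\xi_j)$. With (i), (7) and $\xi_j\le\xi_j^4$, this gives the estimate in (ii) for some $\kappa\lesssim1$. Replace $Z_j$ by $\max(Z_j,8\kappa)$. The estimate then keeps $|w_j|$ below $3\Lambda$, so it holds for all $|t-z|\le1/\kappa$. ∎

### C. Approximate solutions of the linearized equation

For sites $j,k$ smoothed at the same scale $\Lambda$, and a complex constant $\alpha$ with $|\alpha|\le\beta$, define

$$y_j=\frac{w_j}{2|w_j|^2},\qquad \Delta=|w_k|^2-|w_j|^2,\qquad \chi=-\frac{2\,\mathrm{Re}(\alpha\bar w_jw_k)}{\Delta^2},\qquad v_{jk}=\frac{\alpha w_k}{i\Delta}+i\chi w_j. \tag{10}$$

The radial displacement $y_j$ generates a phase rotation. The corrector $v_{jk}$ cancels the force from a nonresonant neighbor.

**Lemma 3.** *Let $\xi=\xi_j$ in (i) and $\xi=\xi_j+\xi_k$ in (ii). Suppose that, at the distance considered, $\xi$ and the smoothed signals involved are $O(\Lambda)$.*

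*(i) $\mathcal L_j(iw_j)=O(\Lambda\xi)$. If $|w_j|\gtrsim\Lambda$, then $\mathcal L_jy_j=-iw_j+O(\xi/\Lambda)=-iu_j+O(\xi/\Lambda)$.*

*(ii) If $1\le g\le\Lambda$ and $|\Delta|\gtrsim\Lambda g$, then $\chi=O(g^{-2})$, $v_{jk}=i\chi u_j+O(1/g)=O(\Lambda/g^2)$, and*

$$\mathcal L_jv_{jk}=\alpha u_k+i\nu u_j+O(\xi\Lambda/g^2)\qquad\text{with real }\nu=O(\xi\Lambda/g^3).$$

*Proof.* By (7), replacing $u_j$ by $w_j$ in $\mathcal L_jh$ changes it by $O(\xi|h|)$. Part (i) then follows from (8) and $\mathrm{Re}(\bar w_jy_j)=1/2$.

For (ii), Eq. (8) gives

$$\dot\Delta=O(\Lambda^2\xi),\qquad \frac d{dt}(\bar w_jw_k)=i\Delta\,\bar w_jw_k+O(\Lambda^2\xi). \tag{11}$$

Put $a=\alpha w_k/(i\Delta)=O(1/g)$. Then

$$\dot a-i|w_j|^2a=\alpha w_k+O(\xi\Lambda/g^2),\qquad \nu:=\dot\chi-2\,\mathrm{Re}(\bar w_ja)=O(\xi\Lambda/g^3).$$

Moreover $\mathcal L_j(i\chi w_j)=i\dot\chi w_j+O(\xi\Lambda/g^2)$ by (i). Adding the two contributions gives $\mathcal L_jv_{jk}=\alpha w_k+i\nu w_j+O(\xi\Lambda/g^2)$. By (7) and $\xi\lesssim\Lambda$, we may replace $w$ by $u$ within the stated errors. ∎

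### D. The phase of an isolated cluster

Write $r_j=|u_j(z)|$. For $\rho\ge1$, call a nonempty set $A$ of sites *$\rho$-isolated* if

- $r_j\ge\rho$ for all $j\in A$;
- $\max(1,|r_j-r_k|)\ge\rho$ whenever $j\in A$ and $k\notin A$ are neighbors;
- $\max_Ar_j\le|A|\min_Ar_j$.

**Lemma 4.** *For $z$ in the second half of $[z_1,z_2]$ there are random variables $T_j(z)\ge|s_j(z)|$ such that, almost surely, every $\rho$-isolated set $A$ satisfies*

$$\rho\,|c_A(z)|\le|A|\sum_{j\in A}T_j(z). \tag{12}$$

*Moreover,*

$$\sum_j\int_{z_1+\ell/2}^{z_2}\mathbb ET_j\,dz\lesssim\Big(n\int_{z_1}^{z_2}\mathbb E\|s\|^2dz\Big)^{1/2}. \tag{13}$$

*Proof.* Put $\tau_0=\min(\ell/4,1/(32\kappa))$. We apply Lemma 1 on windows $[z-\tau,z]$ with $\tau\le\tau_0$. The function $\theta$ rises from $0$ to $1$ on the window, with $\dot\theta=0$ at both ends, $|\dot\theta|\le K/\tau$ and $|\ddot\theta|\le K/\tau^2$.

We use the maximal function

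$$\mathsf M\phi(z)=\sup_{0<\tau\le\tau_0}\Big(\frac1\tau\int_{z-\tau}^z|\phi|^{4/3}dt\Big)^{3/4}.$$

By the Hardy–Littlewood theorem it is bounded on $L^2$ and on $L^{3/2}$. For continuous $\phi$ it dominates $|\phi(z)|$.

To make (10) well defined on every path, replace $|w_j|^2$ in $y_j$ by $\max(|w_j|^2,\Lambda^2/16)$. Likewise replace $1/\Delta$ by $\Delta/\max(\Delta^2,(\Lambda g/8)^2)$. Then $|y_j|\le2/\Lambda$ always, and the polynomial bounds of Lemma 1 hold.

Each term below has its own scale $\Lambda$, which is at least the amplitude at $z$ of each site involved. Let $Z$ be the largest $Z_l$ over these one or two sites. Call the term *regular* if $\Lambda\ge Z$.

For an irregular term, apply Lemma 2(ii) at a scale in $[Z,2Z)$. It shows that the amplitudes involved are $O(Z)$ on the window. Hence the smoothed signals are $O(Z)$ and their derivatives are $O(Z^3)$. So in the irregular case $iw_j$, $y_j$, $v_{jk}$ and their images under $\mathcal L$ are all $O(Z^K)$.

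*Step 1: one site.* If $r_j\le1$, then $|c_j|\le|s_j|$. Otherwise take the scale $\Lambda\in[r_j,2r_j)$, the window length $\tau=\tau_0/\Lambda$, and

$$h=(i\theta w_j+\dot\theta y_j)e_j.$$

In the regular case Lemma 2(ii) gives $\Lambda/4\le|w_j|\le3\Lambda$ on the window. By Lemma 3(i) the two terms $\pm i\dot\theta w_j$ cancel, and $\mathcal Lh=O(\Lambda\xi_j)$. In the irregular case $\mathcal Lh=O(Z_j^K)$.

In both cases $\mathcal Lh$ is supported within distance $m$ of $j$, and $h(z)=iu_je_j+O(Z_j)e_j$. Lemma 1, Hölder's inequality and Lemma 2(i) give, for $z\in[z_1+\ell/4,z_2]$,

$$\sigma_j(z):=|s_j(z)|+|c_j(z)|\lesssim\mathbb E\Big[Z_j^K\sum_{|l-j|\le m}\mathsf Ms_l(z)\ \Big|\ \mathcal G_z\Big].$$

Taking norms with respect to $dz\,d\mathbb P$, we obtain

$$\|\sigma_j\|_{L^{3/2}[z_1+\ell/4,\,z_2]}\lesssim\sum_{|l-j|\le m}\|s_l\|_{L^2[z_1,z_2]}. \tag{14}$$

*Step 2: a cluster.* With $K$ sufficiently large, define

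$$T_j(z)=B^K\,\mathbb E\Big[\max_{|l-j|\le m}Z_l^K\sum_{|l-j|\le2m}\mathsf M\sigma_l(z)\ \Big|\ \mathcal G_z\Big].$$

Equation (13) follows from (14) by the inequalities of Hölder and Cauchy–Schwarz. If $\rho\le8\kappa$, then (12) follows from $|c_A|\le\sum_A\sigma_j$. So let $\rho>8\kappa$, and put $R=\max_Ar_j$ and $\tau=\tau_0\rho/R$.

For $j\in A$, form $y_j$ at the scale $\Lambda\in[r_j,2r_j)$. For each ordered pair $(j,k)$ of neighbors with exactly one member in $A$, form $v_{jk}$ with

$$\alpha=\alpha_{jk}=[D,P_A]_{jk},\qquad g=|r_j-r_k|\ge\rho,\qquad \max(r_j,r_k)\le\Lambda<2\max(r_j,r_k).$$

All these scales satisfy $\Lambda\ge\rho$ and $\Lambda\tau\ge\tau_0\rho/|A|$. For a site, $\Lambda\tau\le2\tau_0\rho$. For a pair, $\Lambda\le2(R+g)$, and so $\Lambda\tau\le4\tau_0g$.

By Lemma 2(ii), a regular site has $|w_j|\ge\Lambda/4$ on the window. In a regular pair the two smoothed amplitudes stay within $g/4$ of $r_j$ and $r_k$, so $|\Delta|\ge\Lambda g/8$. Thus the modifications of (10) are inactive for regular terms, and Lemma 3 applies to them.

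Take

$$h=i\theta P_Au+\dot\theta\sum_{j\in A}y_je_j-\theta\sum_{(j,k)}v_{jk}e_j.$$

By (6),

$$\mathcal Lh=\sum_{j\in A}\Big\{\dot\theta\big[iu_je_j+\mathcal L(y_je_j)\big]+\ddot\theta y_je_j\Big\}+\sum_{(j,k)}\Big\{\theta\big[\alpha_{jk}u_ke_j-\mathcal L(v_{jk}e_j)\big]-\dot\theta v_{jk}e_j\Big\}.$$

Let $\Sigma_j=\sum_{|l-j|\le m}\sigma_l$. When paired with $s$, the terms $i\nu u_j$ and $i\chi u_j$ of Lemma 3 become $\nu c_j$ and $\chi c_j$. A regular site term and a regular pair term therefore contribute to $\langle s,\mathcal Lh\rangle$, respectively,

$$O\Big(\frac\xi{\tau\Lambda}+\frac1{\tau^2\Lambda}\Big)\Sigma_j\qquad\text{and}\qquad O\Big(\frac{\xi\Lambda}{g^2}+\frac1{\tau g}\Big)\Sigma_j.$$

By Lemma 2(i) the average of $\xi^4$ over the window is $O(|A|)$. Hölder's inequality and the bounds on $\Lambda\tau$ show that each of the two contributions has integral $O(|A|/\rho)\,\mathsf M\Sigma_j(z)$.

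At the endpoint,

$$\langle s(z),h(z)\rangle=c_A(z)-\sum_{(j,k)}\langle s_j(z),v_{jk}(z)\rangle,$$

and a regular pair contributes $O(\sigma_j(z)/\rho)$ to this sum.

For an irregular term the bound on $\ddot\theta y_j$ is unchanged. Its other contributions, to the integral and to the endpoint, are $O(Z^K)\,\mathsf M\Sigma_j(z)$. Since $\rho\le\Lambda<Z$, this is $O(Z^{K+1}/\rho)\,\mathsf M\Sigma_j(z)$. Summing all the terms in Lemma 1 gives (12). ∎

## III. Estimates of entropies

In this section $1\le p\le1/\epsilon$, so that $\mathbb E\|u(z)\|^2\le2np\le2n/\epsilon$ for $z\le1$.

### A. The spanning tree

Let $u\in\mathbb C^n$ and $r_j=|u_j|$. Add an extra vertex $o$ to the sites. Join each site $j$ to $o$ by an edge of length $r_j$, and join neighbors $j,k$ by an edge of length $\max(1,|r_j-r_k|)$.

Kruskal's algorithm [24] examines the edges in order of increasing length and keeps those that join different components. It produces a minimum spanning tree, with edge lengths $\rho_1\le\dots\le\rho_n$. Comparison with the star centered at $o$ gives $\sum_i\rho_i\le\sum_jr_j$. Define

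$$V(u)=\sum_j\log(1+r_j)+\sum_i\log(1+\rho_i). \tag{15}$$

The same tree minimizes the sum of any increasing function of the edge lengths. Each site lies on at most $2m+1$ edges, so

$$|V(u)-V(u')|\le(2m+2)\sum_j|u_j-u'_j|. \tag{16}$$

Two components merge at step $i$. If one of them contains $o$, let $A_i$ be the other. Otherwise let $A_i$ be the smaller one. All ties are broken by a fixed rule. These sets have three properties.

1. The steps with $\rho_i<1$ correspond exactly to the sites with $r_j<1$, and then $A_i=\{j\}$ and $\rho_i=r_j$. Every other $A_i$ is $\rho_i$-isolated. Indeed, all edges leaving $A_i$ have length at least $\rho_i$, while $A_i$ is connected by edges of length at most $\rho_i\le\min_{A_i}r_j$.

2. The successive sets $A_i$ containing a given site at least double in size. Hence $\sum_{i:\,j\in A_i}|A_i|^{-1/2}\le4$ for each $j$, and $\sum_i\log|A_i|\le\sum_i|A_i|^{1/2}\le4n$.

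3. The indicator vectors $1_{A_1},\dots,1_{A_n}$ form a basis of $\mathbb Z^n$. Indeed, a component not containing $o$ is either some $A_i$, or a later component not containing $o$ with some $A_i$ removed. By backward induction every singleton is an integer combination of the $1_{A_i}$.

### B. Conditional entropy

**Proposition 1.** *For every input, each interval $[z_1,z_2]\subset[1/2,1]$ contains a point $z$ with*

$$H(z)\ge n\log\epsilon+\mathbb EV(u(z))-n\log\Big(1+\frac{H(z_2)-H(z_1)}n\Big)-Kn\log B. \tag{17}$$

*Consequently,*

$$H[Y|X]\ge n\log\epsilon+\inf_{1/2\le z\le1}\mathbb EV(u(z))-Kn\log B_0. \tag{18}$$

*Proof.* By (4) and (13) we can choose $z$ so that

$$\Gamma:=\frac{\sqrt\epsilon}n\sum_j\mathbb ET_j(z)\lesssim\Big(\frac{H(z_2)-H(z_1)}n\Big)^{1/2}. \tag{19}$$

Write $u_j(z)=r_je^{i\varphi_j}$. The planar vector field $u_j/r_j$ has divergence $1/r_j$, so integration by parts gives $\mathbb E(1/r_j)\le\mathbb E|s_j|$. In polar coordinates,

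$$H(z)=H[r|X]+H[\varphi|r,X]+\mathbb E\sum_j\log r_j.$$

We use two elementary facts. First, a joint entropy is at least the sum of the entropies of the coordinates, each conditioned on all the others. Second, a one-dimensional density $\phi$ has entropy at least $-\log\max\phi$. Here $\max\phi\le\int|\phi'|$ on a half-line, and $\max\phi\le1+\int|\phi'|$ on the circle.

The conditional density of $r_j$ has logarithmic derivative at most $|s_j|+1/r_j$ in modulus. By Jensen's inequality,

$$H[r|X]\ge-\sum_j\log\big(2\,\mathbb E|s_j|\big)\ge-n\log(2\Gamma/\sqrt\epsilon). \tag{20}$$

For fixed $r$, property 3 shows that $\varphi=\sum_i\vartheta_i1_{A_i}$ defines an automorphism of the torus. The logarithmic derivative of the PDF in $\vartheta_i$ is $c_{A_i}$. Hence

$$H[\varphi|r,X]\ge-\mathbb E\sum_i\log\big(1+\mathbb E[\,|c_{A_i}|\mid r]\big).$$

If $\rho_i\ge1$, put $t_i=\rho_i(1+|c_{A_i}|)/|A_i|^2$. If $\rho_i<1$ and $A_i=\{j\}$, put $t_i=(1+|c_j|)/r_j$, which is at most $1/r_j+|s_j|$. By properties 1 and 2,

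$$H[\varphi|r,X]+\mathbb E\sum_j\log r_j\ge\mathbb E\Big[\sum_{r_j\ge1}\log r_j+\sum_{\rho_i\ge1}\log\rho_i\Big]-8n-\mathbb E\sum_i\log\mathbb E[t_i|r].$$

The expression in square brackets is at least $V(u(z))-2n\log2$. By (12) and property 2,

$$\mathbb E\sum_it_i\le\mathbb E\sum_jr_j+6\sum_j\mathbb ET_j\le\frac{6n(1+\Gamma)}{\sqrt\epsilon}.$$

Jensen's inequality and (20) now give

$$H(z)\ge n\log\epsilon+\mathbb EV(u(z))-2n\log(1+\Gamma)-Kn.$$

With (19) this proves (17).

To prove (18), put

$$G(z)=\log\epsilon+\frac1n\Big(\inf_{1/2\le t\le1}\mathbb EV(u(t))-H(z)\Big).$$

This function is finite and nonincreasing on $[1/2,1]$, and we may assume $G(1)\ge0$. Let $G_k=G(\frac12+2^{-k-1})$. Applying (17) between consecutive points $\frac12+2^{-k-1}$ gives

$$G_k\le\log(1+G_{k+1})+K(k+\log B_0)\le\tfrac12G_{k+1}+K(k+\log B_0).$$

Since $G_k\le G(1/2)<\infty$, iteration yields $G(1)=G_0\le K\log B_0$. ∎

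### C. Output signal entropy

The same function $V$ bounds the unconditional entropy from above.

**Proposition 2.** *If $U$ is a random vector in $\mathbb C^n$ with finite entropy and $\mathbb E\|U\|^2\le2np$, then*

$$H[U]\le\mathbb EV(U)+n\log\log(1+p)+Kn\log B_0. \tag{21}$$

*Proof.* Let $r_j=|U_j|$. Then $H[U]\le H[r]+\mathbb E\sum_j\log(2\pi(1+r_j))$.

Put $\omega(\rho)=e^{-\rho/\sqrt p}/(1+\rho)$. This function is decreasing. Integration by parts and Jensen's inequality give

$$\int_0^\infty\omega\,d\rho=\int_0^\infty e^{-x}\log(1+x\sqrt p)\,dx\le\log(1+p).$$

The graph has at most $(2m+1)^n$ spanning trees, because a tree rooted at $o$ is determined by the parent of each site. For a fixed tree, take the differences $r_j-r_{\mathrm{parent}(j)}$, with $r_o=0$, as new variables. This substitution has unit Jacobian, and each edge length is at least the modulus of the corresponding difference. Summing over trees,

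$$\int_{\mathbb R_+^n}\prod_i\omega(\rho_i(r))\,dr\le\big[2(2m+1)\log(1+p)\big]^n.$$

Nonnegativity of relative entropy now gives

$$H[r]\le\mathbb E\sum_i\Big[\log(1+\rho_i)+\frac{\rho_i}{\sqrt p}\Big]+n\log\big[2(2m+1)\log(1+p)\big].$$

Finally, $\mathbb E\sum_i\rho_i\le\mathbb E\sum_jr_j\le n\sqrt{2p}$. ∎

## IV. Input signal distribution

We now prove part (a) of the Theorem. In this section the implied constants may depend arbitrarily on $m$ and $\beta$, but on nothing else.

At large amplitudes, below its exponential cutoff, the optimal nondispersive input of Ref. [7] is nearly uniform in $\log|X|$. We keep this shape and exclude resonances between neighbors.

### A. Stability of nonresonant signals

Let $u^0$ be the noiseless solution with $u^0(0)=x$, and put $r_j=|x_j|$. Let $U(z,t)$, $0\le t\le z\le1$, be the propagator of the equation $\mathcal Lh=0$ along $u^0$.

**Lemma 5.** *There is $R_0(m,\beta)\ge1$ with the following property. Suppose that all $r_j\ge R_0$, and that the amplitudes of any two neighbors differ by a factor of at least $4$. Then $|u_j^0(z)|\le2r_j$, and for every $h\in\mathbb C^n$*

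$$(U(z,t)h)_j=i\lambda_jr_ju_j^0(z)+O(\|h\|_\infty)\qquad\text{with real }\lambda_j=O(\|h\|_\infty). \tag{22}$$

*Proof.* We write $u$ for $u^0$. By Lemma 2, $\xi_j\lesssim1$ at every scale. Choose scales for sites and pairs from the numbers $r_j$, as in Step 2 of the proof of Lemma 4.

As long as $\frac34r_j\le|u_j|\le\frac54r_j$ for all $j$, and $R_0$ is large, every pair of neighbors has $|\Delta|\gtrsim\Lambda^2$. By (7) and (11),

$$\frac d{dz}\frac{\bar w_jw_k}{i\Delta}=\bar u_ju_k+O(1),\qquad \frac{\bar w_jw_k}{\Delta}=O(1).$$

Since $\frac d{dz}|u_j|^2=-2\sum_{k\ne j}\mathrm{Im}(D_{jk}\bar u_ju_k)$, we get $|u_j|^2=r_j^2+O(1)$. For large $R_0$ the assumed inequalities therefore persist on $[0,1]$.

Take $A=\{j\}$, and form the correctors of Lemma 4 for the ordered pairs $(k,l)$ of neighbors that contain $j$, using (10) without modification. Put

$$\Theta_j=r_j\Big(iu_je_j-\sum_{(k,l)}v_{kl}e_k\Big),\qquad \Xi_j=r_jy_je_j.$$

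Lemma 3 with $g=\Lambda\ge r_j$, together with (6), gives

$$\Theta_j=ir_ju_je_j+O(1),\qquad \mathcal L\Theta_j=O(1),\qquad \mathcal L\Xi_j=-\Theta_j+O(1). \tag{23}$$

All these errors are supported within distance $2m$ of $j$.

Up to local errors $O(R_0^{-2})$, the vectors $\Xi_j$ and $\Theta_j/r_j^2$ are the radial and tangential directions at site $j$, with lengths comparable to $1$. So for large $R_0$ every vector has a unique real expansion

$$h=\sum_j(a_j\Xi_j+\lambda_j\Theta_j),\qquad \|a\|_\infty+\|\lambda\|_\infty\lesssim\|h\|_\infty. \tag{24}$$

Expand a solution of $\mathcal Lh=0$ in this way. By (23),

$$\Big\|\sum_j\big[\dot a_j\Xi_j+(\dot\lambda_j-a_j)\Theta_j\big]\Big\|_\infty\lesssim\|a\|_\infty+\|\lambda\|_\infty.$$

Applying (24) to this sum gives $\|\dot a\|_\infty+\|\dot\lambda\|_\infty\lesssim\|a\|_\infty+\|\lambda\|_\infty$. By Gronwall's inequality the coefficients at $z$ are $O(\|h(t)\|_\infty)$, and (22) follows. ∎

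### B. The input and its mutual information

We may assume that $\epsilon$ is small in terms of $m$ and $\beta$, since otherwise $C_*$ is bounded above and $C\ge0$ suffices. Put

$$\bar R=\epsilon^{-1/50},\qquad R=\min(\sqrt p,\bar R),$$

and let $R_1(m,\beta)$ be a large constant. We may also assume $\bar R\ge R_1$. The samples $X_j$ will be independent, with uniform phases and $|X_j|\le R$.

*Case $R\ge R_1$.* Color the sites with $0,\dots,2m$ so that neighbors have different colors. At a site of color $c$, let $\log r_j$ be uniformly distributed subject to

$$r_j\in\bigcup\Big\{[8^l,2\cdot8^l]:\ l\equiv c\ (\mathrm{mod}\ 2m+1),\ R_0\le8^l\le R/2\Big\}.$$

Lemma 5 applies to every realization. Since $p\le1/\epsilon$, we have $R\ge p^{1/50}$, so the range of $\log r_j$ has measure $\gtrsim\log R\gtrsim\log(1+p)$. With $\bar r_j=r_j$ we obtain

$$H[X]\ge n\log\log(1+p)+2\,\mathbb E\sum_j\log\bar r_j-O(n). \tag{25}$$

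*Case $R<R_1$.* Here $R=\sqrt p$. Take $X_j$ uniform in the disc of radius $R$, and put $\bar r_j=1$. Then (25) holds again. Gronwall's inequality shows that $u^0$ and $U$ are bounded in the maximum norm by $O(1)$.

In both cases we claim that, for each input value $x$,

$$H[Y|X=x]\le n\log\epsilon+2\sum_j\log\bar r_j+O(n). \tag{26}$$

Among many samples a few receive large noise, so we first truncate it. Let $W'_j$ be $W_j$ stopped when its modulus reaches $\epsilon^{-1/8}$, and let $u'$ be the solution driven by $W'$ with $u'(0)=x$.

In the maximum norm, $u^0=O(\bar R)$, $U=O(\bar R^2)$ and $\partial_tU=-Ub'(u^0)=O(\bar R^4)$. Duhamel's formula reads

$$u'(z)-u^0(z)=\sqrt\epsilon\int_0^zU(z,t)\,dW'(t)+\int_0^zU(z,t)\mathcal N(t)\,dt, \tag{27}$$

where $\|\mathcal N\|_\infty\lesssim\bar R\|u'-u^0\|_\infty^2$ as long as $\|u'-u^0\|_\infty\le1$. Integration by parts bounds the first term by $O(\bar R^4\epsilon^{3/8})$. Since $\bar R^7\epsilon^{3/8}$ is small, a continuity argument gives the same bound for $u'-u^0$. The second term of (27) is then $O(\bar R^{11}\epsilon^{3/4})=O(\sqrt\epsilon)$.

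Next we compare $u'$ with $u$. For integer $q\ge1$, the formula of Itô and the inequality of Hölder give

$$\max_j\big(\mathbb E|u_j(z)|^{2q}\big)^{1/q}\le e^{2\beta}(\bar R^2+q\epsilon).$$

Take $q=\lceil1/\epsilon\rceil$ and $\hat R=4e^\beta\bar R$. Then $\mathbb E[\,|u_j|^4;\,|u_j|>\hat R\,]\le\hat R^44^{-q}$. The probability that $W_j$ is stopped before $z=1$ is at most $K\exp(-\epsilon^{-1/4}/K)$.

In Itô's formula for $\|u-u'\|^2$ the dispersion drops out, because $D$ is Hermitian. The Kerr term at site $j$ is $O(\bar R^2)|u_j-u'_j|^2$ if $|u_j|\le\hat R$, and $O(|u_j|^4)$ otherwise. Hence

$$\frac d{dz}\mathbb E\|u-u'\|^2\lesssim\bar R^2\,\mathbb E\|u-u'\|^2+n\exp(-\epsilon^{-1/4}/K).$$

As $\bar R^2=\epsilon^{-1/25}$, for small $\epsilon$ the numbers $\eta_j=\mathbb E|u_j(1)-u'_j(1)|^2/\epsilon$ satisfy $\sum_j\eta_j\le n$.

A linear functional of norm $O(1)$ on $\ell^\infty$ also has norm $O(1)$ on $\ell^2$. We can therefore apply Itô's isometry to the first term of (27), using (22) in the first case and $U=O(1)$ in the second. It follows that $Y_j$ has variance $O(\epsilon(1+\eta_j))$ along $u_j^0(1)$ and $O(\epsilon\bar r_j^4(1+\eta_j))$ in the perpendicular direction. The Gaussian bound gives

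$$H[Y_j|X=x]\le\log\big(\epsilon\bar r_j^2(1+\eta_j)\big)+O(1).$$

Summing over $j$ proves (26).

The transition kernel preserves Lebesgue measure, so Jensen's inequality gives $H[Y]\ge H[X]$. Subtracting the average of (26) from (25), we get $I(X;Y)\ge nC_*-O(n)$. This proves part (a). ∎

## V. Capacity in the intermediate power region

For $\epsilon\le p\le1$, Eq. (5) gives $C\le\log(2p/\epsilon)\le C_*+K$, which proves (b) and (c). So let $1\le p\le1/\epsilon$, and consider an arbitrary admissible input.

*Proof of part (b).* If $I(X;Y)\le n\log(1/\epsilon)$, there is nothing to prove. Otherwise (5) gives

$$H(1)=H[Y]-I(X;Y)\le n\log(2\pi ep\epsilon),\qquad H(1/2)\ge n\log(\pi e\epsilon/2).$$

Thus $H(1)-H(1/2)\le n\log(4p)$. Let $z$ be the point that Proposition 1 provides for the interval $[1/2,1]$. By data processing, $I(X;Y)\le H[u(z)]-H(z)$. When (17) is subtracted from (21), the terms $\mathbb EV(u(z))$ cancel:

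$$\frac1nI(X;Y)\le C_*+\log\big(1+\log(4p)\big)+K\log B_0.$$

This is the required bound. ∎

*Proof of part (c).* Let $\tilde u$ be the noiseless solution with $\tilde u(1)=Y$. The noiseless flow preserves volume and the norm. So Proposition 2 gives, for every $z\in[0,1]$,

$$H[Y]=H[\tilde u(z)]\le\mathbb EV(\tilde u(z))+n\log\log(1+p)+Kn\log B_0. \tag{28}$$

We show below that, at fixed $p,m,\beta$,

$$\frac1n\sum_j\mathbb E|u_j(z)-\tilde u_j(z)|\to0\qquad\text{as }\epsilon\to0, \tag{29}$$

uniformly in $z$, $n$, $D$ and the input. By (16), for $\epsilon\le\epsilon_0(p,m,\beta)$ we then have $\mathbb EV(\tilde u(z))\le\mathbb EV(u(z))+n$ for all $z$. Take the infimum over $z\in[1/2,1]$ in (28) and subtract (18). This gives $I(X;Y)\le n(C_*+K\log B_0)$, as required.

It remains to prove (29). Choose a site $j$ uniformly at random, independently of everything else, and fix an integer $q\ge1$. For $0\le l\le q$ put

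$$\mathcal E_l=\max_{|k-j|\le lm}|u_k-\tilde u_k|,\qquad N=\sum_{|k-j|\le qm}\big(|u_k|^2+|\tilde u_k|^2\big),\qquad S=\int_0^1N\,dz.$$

Let $\eta$ be $\sqrt\epsilon$ times the largest oscillation on $[0,1]$ of the $W_k$ with $|k-j|\le qm$. For $l<q$ the equations of motion give

$$\mathcal E_l(z)\le\eta+\int_z^1\big(2N\mathcal E_l+\beta\mathcal E_{l+1}\big)dt.$$

By Gronwall's inequality, the functions $\hat{\mathcal E}_l(z)=\mathcal E_l(z)\exp(-2\int_z^1N\,dt)$ obey $\hat{\mathcal E}_l(z)\le\eta+\beta\int_z^1\hat{\mathcal E}_{l+1}\,dt$. Iterating, and using $\mathcal E_q\le\sqrt{2N}$, we find

$$\sup_z\mathcal E_0(z)\le e^{2S}\Big(\eta e^\beta+\frac{\beta^q\sqrt{2S}}{(q-1)!}\Big).$$

Now $\mathbb ES\le12qmp$. Given $\delta>0$, we therefore have $S\le12qmp/\delta$ with probability at least $1-\delta$. On this event the factorial makes the second term, including the factor $e^{2S}$, smaller than $\delta$ for some $q=q(\delta,p,m,\beta)$. For this $q$ the first term tends to zero in probability as $\epsilon\to0$, since $\eta$ involves at most $2qm+1$ Brownian motions.

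Thus $\mathcal E_0\to0$ in probability, with the required uniformity. Since $\mathbb E\,\mathcal E_0(z)^2\le8p$, Eq. (29) follows. ∎

## VI. Conclusion

For the sampled channel (2) with dispersion of fixed range and strength, the nonlinear part of the intermediate power region is nearly a plateau of the capacity. For $2\le p\le1/\epsilon$, the difference $C-\log(1/\epsilon)$ lies between $\log\log p$ and $2\log\log p$, up to constants independent of the number of samples. In particular, if $p=\epsilon^{-a}$ with $0\le a\le1$, then

$$\frac{C}{\log\mathrm{SNR}}\to\frac1{1+a}\qquad\text{as }\epsilon\to0.$$

When the noise tends to zero at fixed nonlinear phase, as in the leading order of Refs. [7,8], the coefficient of $\log\log p$ is exactly one. Dispersion then changes the capacity by at most a constant depending on $m$ and $\beta$.

Three questions remain open. We have not removed the extra double logarithm in part (b) over the whole region (1); it comes from the possible growth of $H(z)$ along the fiber. We have not determined the additive constant. Finally, our constants grow with $m$ and $\beta$. The Theorem therefore does not settle the long-block limit for dispersion of unbounded range, or the continuum equation obtained by refining the sampling.
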